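# UNDOING SHRINKAGE: THE EXACT HISTORY BUDGET THAT TAKES SOFT THRESHOLDING FROM ℓ₁ TO ℓ₀

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DASH-LISTA compares two-tap and four-tap feedback under a common gain cap. We ask whether capped history changes which signals can be recovered at all. For a soft-threshold iteration with $J$ layer-specific taps of absolute sum at most $G<1$, the answer changes exactly at $JG=1$. If $JG\le1$, every recoverable sign pattern has an $\ell_1$ certificate, whatever the thresholds and the tied backprojection. If $JG>1$, one fixed sequence of scalar thresholds and taps recovers almost every signal with fewer nonzeros than measurements. This sequence works in all dimensions and for almost every sensing matrix, and no decoder has a larger sparsity range. At $G=1/2$, two taps therefore stop at basis pursuit, while three or four reach the information limit. We also prove a separation at finite depth and a dimension-free geometric rate for signals with widely spread magnitudes.

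## 1 INTRODUCTION

DASH-LISTA (Anonymous, 2027) corrects a proximal estimate with a linear combination of recent increments. To compare memory lengths fairly, it caps the absolute sum of the coefficients. Its two-time control and its four-tap filter then satisfy the same cap. Its analysis bounds the harm that a correction can do, and its experiments measure reconstruction error. Neither determines whether the two architectures can recover the same signals.

The cap restricts how much one layer takes from all stored increments. Recovery depends on how much all layers take from one increment. An increment is applied once with weight one and remains available to $J$ corrections, so its net weight can be as low as $1-JG$. When this number is negative, the solver can reverse a shrinkage step. We show that its sign separates $\ell_1$ recovery from $\ell_0$ recovery.

Contributions. **An $\ell_1$ barrier.** For $JG\le1$, no schedule and no learned tied matrix escapes the basis-pursuit optimality condition. Shared taps obey the same barrier at every memory length. **One schedule for $\ell_0$ recovery.** For $JG>1$, a schedule chosen without knowing the matrix, dimensions or sparsity converges to almost every signal with at most $M-1$ nonzeros from $M$ measurements. **Depth guarantees.** The boundary also separates finite networks, and spread magnitudes permit recovery near the information limit at a depth independent of dimension.

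## 2 RELATED WORK

**Unfolding and memory.** LISTA learns the parameters of a thresholding iteration (Gregor & LeCun, 2010). Linear recovery is known under coherence conditions (Chen et al., 2018; Liu et al., 2019; Zheng et al., 2023), and momentum improves the rate (Chen et al., 2021). DASH-LISTA's support-recovery theorem also requires small coherence. The closest necessary conditions constrain the weights of convergent networks (Chen et al., 2018; Ablin et al., 2019; see Melnyk & Neumayer, 2026). We characterize the recoverable signals in terms of the feedback budget.

**Recovery beyond basis pursuit.** Basis pursuit has a sharp Gaussian phase transition (Donoho & Tanner, 2009). Unrestricted decoders need only about one measurement per nonzero (Wu & Verdú, 2010), and message passing approaches this limit with designed matrices (Krzakala et al., 2012; Donoho et al., 2013). Other methods use firm shrinkage (Gao & Bruce, 1997), graduated nonconvex penalties (Mohimani et al., 2009) or unfolded hard thresholding (Wang et al., 2016). We retain the soft threshold, a fixed backprojection and a cap below one. Theorem 6 uses the firm-shrinkage and continuation ideas.

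**Tools.** The barrier extracts a dual certificate from accumulated subgradients, an idea familiar from Bregman iterations (Yin et al., 2008). The construction uses Lie–Trotter splitting, simplex pivots and an elementary reachability argument in the spirit of Chow (1939).

## 3 CAPPED FEEDBACK AND NET WEIGHTS

### 3.1 The direct-branch update

Let $y=Ax^\star$, where $A\in\mathbb R^{M\times N}$ has rank $M<N$. Starting from $x_0=0$ and an empty buffer, iterate

$$
\begin{aligned}
z_k&=x_k+W^\top(y-Ax_k),& v_k&=\operatorname{soft}_{\theta_k}(z_k),\qquad r_k=v_k-x_k,\\
x_{k+1}&=v_k+\sum_{j=0}^{J-1}c_{k,j}r_{k-j},& &\sum_{j=0}^{J-1}|c_{k,j}|\le G<1.
\end{aligned}\tag{1}
$$

This is DASH-LISTA's Eq. (1) with mixture weight $\alpha_k=0$. We exclude the refiner because a free-form network could itself act as a decoder.

A *schedule* is a sequence of scalar thresholds $\theta_k\ge0$ and taps $c_{k,j}$, fixed before $y$ is seen. It *recovers* $x^\star$ if the whole sequence $x_k$ converges to $x^\star$. It recovers a *sign pattern* $\sigma\in\{0,\pm1\}^N$ if it recovers Lebesgue-almost every signal with that sign vector. For Gaussian amplitudes, this means recovery with probability one.

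Write $\mathcal N=\ker A$ and $n=N-M$, and let $\Pi$ be the orthogonal projector onto $\mathcal N$. Put $\operatorname{clip}_\theta(t)=t-\operatorname{soft}_\theta(t)$ and $g_k=\operatorname{clip}_{\theta_k}(z_k)$. Scalar functions act coordinatewise, and unmarked norms are Euclidean. A point $z$ is *feasible* if $Az=y$.

### 3.2 What the cap leaves free

**Proposition 1 (Net-weight identity).** *For $h\in\ker W$,*

$$
\langle h,x_K\rangle=-\sum_{k<K}w_{k,K}\langle h,g_k\rangle,\qquad
w_{k,K}=1+\sum_{0\le j<\min(J,K-k)}c_{k+j,j}.\tag{2}
$$

*Always $w_{k,K}\ge1-JG$. If the taps are shared across layers, then $w_{k,K}\ge1-G$.*

*Proof.* We have $\langle h,r_k\rangle=-\langle h,g_k\rangle$. Sum $x_{k+1}-x_k=r_k+\sum_jc_{k,j}r_{k-j}$ and collect the coefficient of each increment. The bounds follow from the cap. □

Table 1: DASH-LISTA's linear feedback classes, placed in Eq. (1) with $G=1/2$. The last column follows from Theorems 3 and 4.

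| Feedback | Net weights | Recovery range |
|---|---|---|
| Current gain | $[1/2,\,3/2]$ | $\ell_1$ |
| Two-time, layer-specific | $[0,\,2]$ | $\ell_1$ |
| Four taps, shared | $[1/2,\,3/2]$ | $\ell_1$ |
| Four taps, layer-specific | $[-1,\,3]$ | Up to $M-1$ nonzeros |

### 3.3 Signed weights generate nonconvex flows

Let $\mathcal F_\theta$ be the space of odd, continuous, piecewise-linear functions with finitely many knots that are constant on $[\theta,\infty)$. It is the linear span of $\operatorname{clip}_t$, $0<t\le\theta$. A *program at scale $\theta$* is a finite concatenation of finite-time flows

$$
\dot z=-\Pi\phi(z),\qquad \phi\in\mathcal F_\theta.\tag{3}
$$

Its *size* is the time integral of $\|\phi\|_\infty$. A program moves any point by at most $\sqrt N$ times its size.

**Proposition 2 (Flow emulation).** *Let $JG>1$ and $W^\top=A^+$. For each program at scale $\theta$ and each $\varepsilon>0$, there is a finite schedule with thresholds at most $\theta$ that does the following for all $M,N,A,y$. From any feasible point, it ends at a feasible point within $\varepsilon\sqrt N$ of the program's endpoint. All its iterates lie within $(\varepsilon+2\theta)\sqrt N$ of the program's path.*

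Appendix A gives the proof.

## 4 HOW HISTORY CHANGES THE RECOVERABLE SIGNALS

### 4.1 Nonnegative net weights stop at basis pursuit

**Theorem 3 ($\ell_1$ barrier).** *Suppose that $JG\le1$, or that the taps are shared across layers. Let $W\in\mathbb R^{M\times N}$ be arbitrary. If a schedule recovers the sign pattern $\sigma$, then $\sigma$ minimizes $\|x\|_1$ subject to $Wx=W\sigma$.*

*Conversely, for almost every $A$ and $W^\top=A^+$, zero taps and $\theta_k=1/(k+1)$ recover every such pattern.*

The proof is in Appendix B. Learning $W$ can change which patterns are certified, but it cannot remove the measurement cost of certification. If every $2s$-sparse vector is an $\ell_1$ minimizer for an $M\times N$ matrix, then

$$
M\ge \frac{s}{\ln 9}\ln\frac N{4s}\tag{4}
$$

(Foucart & Rauhut, 2013, Theorem 10.11). Under Theorem 3, recovering all patterns with at most $2s$ nonzeros therefore requires Eq. (4), for every choice of $A$ and $W$.

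### 4.2 One schedule reaches the information limit

**Theorem 4 (Universal $\ell_0$ schedule).** *Let $JG>1$ and $W^\top=A^+$. There is a single schedule, depending only on $J$ and $G$, such that for all $M<N$ and almost every $A\in\mathbb R^{M\times N}$, it recovers every sign pattern with at most $M-1$ nonzeros. Its thresholds tend to zero and can all be taken below any prescribed positive number.*

Thus $M=2s+1$ replaces Eq. (4). The range is optimal. For almost every $A$, any two supports of size $M$ each parameterize all measurement vectors, so no decoder recovers almost every signal on both.

At DASH-LISTA's dimensions $250\times500$, the asymptotic Gaussian basis-pursuit transition corresponds to about 96 nonzeros. Theorem 4 reaches 249.

**Why a nonconvex penalty is not enough.** A penalty that attracts iterates to sparse points also traps them at false solutions with $M$ nonzeros. The schedule must dislodge these iterates while retaining those that have reached $x^\star$, without observing which case holds.

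We first perturb every iterate slightly. We then contract its small coordinates with a force that vanishes at $0$ and at $\pm\eta$. A false solution has exactly $n$ zero coordinates, and they can move independently. One can therefore rest at $\eta$ while the others rest at zero. The true solution has more than $n$ zero coordinates. They satisfy linear relations that generically exclude every resting configuration except zero.

The same operation thus restores $x^\star$ and leaves a coordinate released at a false solution. A further flow carries the released state along an edge of the feasible set's coordinate arrangement. Repetition gives a walk on basic solutions that is absorbed at $x^\star$. Appendix C gives the construction.

## 5 FINITE-DEPTH RECOVERY

### 5.1 The separation persists for bounded signals

Theorem 3 concerns limits and uses unbounded amplitudes. The following obstruction needs neither.

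**Proposition 5 (Depth-independent obstruction).** *Let $JG\le1$, $W^\top=A^+$ and $N=M+1$. Every schedule satisfies*

$$
\|x_k\|\le\frac{12JN}{1-G}\,\|A^+y\|\qquad\text{for all }k.
$$

Take $M\ge3$ and a matrix whose kernel is nearly parallel to $e_1-e_2$. For signals near $e_1-e_2$ on the same support, $\|A^+y\|/\|x^\star\|$ is as small as we wish. Every network with $JG\le1$ then has relative error near one, at any depth, even if tuned to the individual signal. For almost every such matrix, Theorem 4 gives vanishing error on almost all of these signals.

### 5.2 Spread magnitudes permit a dimension-free rate

For $\lambda,\nu\in(0,1]$, consider the condition

$$
\|h_{T^c}\|^2\ge\lambda\|h\|^2\qquad(h\in\mathcal N,\ |T|\le s+\nu N).\tag{5}
$$

**Theorem 6 (Geometric recovery).** *Let $JG>1$ and $W^\top=A^+$. There are $\beta>0$ and $K\in\mathbb N$, depending only on $\lambda,\nu,J,G$, and for each $B>0$ a schedule, such that*

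$$
\|x_{1+iK}-x^\star\|\le2^{-i}B\sqrt N\qquad(i\ge0)
$$

*whenever $A$ satisfies Eq. (5), $x^\star$ is $s$-sparse, $\|x^\star\|_\infty\le B$, and each interval $(t,2t]$ contains at most $\beta N$ of the magnitudes $|x_j^\star|$.*

*For Gaussian $A$ with $M/N\to\delta$, $s\le\rho N$ and $\rho+\nu<\delta$, Eq. (5) holds with probability tending to one for a constant $\lambda>0$.*

Any ratio $s/M<1$ is allowed. Basis pursuit gains nothing from spread magnitudes, because its success depends only on signs. The constants deteriorate as $\rho$ approaches $\delta$ and are not optimized. Appendix D proves both results of this section.

## 6 DISCUSSION AND CONCLUSION

A common gain cap can conceal a large difference between feedback architectures. In Eq. (1), the deciding quantity is $JG$, and the benefit requires layer-specific taps.

These results concern the direct branch with noiseless data and exact arithmetic. They do not cover the learned refiner or the nonlinear current control, and they do not explain the measured gains of 16-layer models. Theorem 4 performs a combinatorial search and supplies no useful depth bound. The finite-depth obstruction is proved only for a one-dimensional kernel.

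## AI USE STATEMENT

An AI system developed and wrote this paper. All results are analytical, and no experiments were run.

# SCIENTIFIC SUPPLEMENT: PROOFS BY CLAIM

## A FLOW EMULATION AND GENERIC MATRICES

### A.1 Proof of Proposition 2

With $W^\top=A^+$, the point $z_k=\Pi x_k+A^+y$ is the projection of $x_k$ onto the feasible set. Suppose $x_k=z$ is feasible. Given $t\le\theta$ and $|w|\le\min(1,JG-1)$, put $c=(w-1)/J$ and $g=\operatorname{clip}_t(z)$. Then $|c|\le G$.

Use threshold $t$ at layer $k$ and threshold zero at the next $J$ layers. Set $c_{k+j,j}=c$ for $0\le j<J$, with all other taps zero. Since $r_k=-g$,

$$
\begin{aligned}
x_{k+1}&=z-(1+c)g,\\
x_{k+j}&=z-\bigl(1+(j-1)c\bigr)\Pi g-cg\qquad(2\le j\le J),\\
x_{k+J+1}&=z-w\,\Pi\operatorname{clip}_t(z).
\end{aligned}
$$

The last point is feasible, and all these points lie within $2\theta\sqrt N$ of $z$.

Write $\phi=\sum_i a_i\operatorname{clip}_{t_i}$ and $\Lambda=\sum_i|a_i|$. For small $\tau$, apply these blocks successively with $w=\tau a_i$. Each field $\Pi\operatorname{clip}_{t_i}$ is 1-Lipschitz and bounded by $\theta\sqrt N$. Hence this sweep and the time-$\tau$ flow each differ from $z-\tau\Pi\phi(z)$ by at most $\tau^2\Lambda^2\theta\sqrt N$.

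The time-$t$ flow is $e^{\Lambda t}$-Lipschitz. The error accumulated over $T/\tau$ sweeps is therefore at most $2\tau T\Lambda^2e^{\Lambda T}\theta\sqrt N$. Choose $\tau$ small and concatenate the finitely many flows. No choice depends on $M,N,A,y$. □

### A.2 Generic matrices

Call $A$ *generic* if the following hold.

- **(G1)** Every $M$ columns are independent.
- **(G2)** If $0\ne h\in\mathcal N$ has $n-1$ zeros, then $\langle h,\sigma\rangle\ne0$ for all $\sigma\in\{\pm1\}^N$.
- **(G3)** No nonzero $h\in\mathcal N$ has $n+1$ entries in $\{0,\pm1\}$.
- **(G4)** $\langle a,\Pi b\rangle\ne0$ for all nonzero $a,b\in\{0,\pm1\}^N$.

Almost every matrix is generic. It suffices to consider Gaussian $A$, for which (G1) is immediate. The kernel of any $M+1$ columns is a uniformly distributed line, which gives (G2). Given (G1), a failure of (G3) places a fixed nonzero combination of $n+1$ columns in the span of the other $M-1$, a null event.

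For (G4), $\langle a,\Pi b\rangle$ is rational in $A$. If it vanished identically, $ab^\top+ba^\top$ would have zero trace against every rank-$n$ orthogonal projector. Every $n$ of its eigenvalues would sum to zero. Since $0<n<N$, the matrix would vanish, which is impossible for nonzero $a,b$.

By (G1), any $n$ coordinates form a coordinate system on $\mathcal N$. There is also $c>0$ such that, for all $\xi\in\mathcal N$ and $\eta>0$,

$$
\|\xi_Z\|^2\ge c\|\xi\|^2\quad\text{if }|Z|\ge n,\tag{6}
$$

$$
\operatorname{dist}\bigl(\xi_Z,\{0,\pm\eta\}^Z\bigr)^2\ge c\|\xi\|^2\quad\text{if }|Z|>n.\tag{7}
$$

Equation (6) follows from injectivity. For Eq. (7), condition (G3) shows that each nonzero $a\in\{0,\pm1\}^Z$ makes a positive angle with the subspace $\{\xi_Z:\xi\in\mathcal N\}$. Thus $\operatorname{dist}(\xi_Z,\mathbb Ra)$ is at least a constant times $\|\xi_Z\|$, and Eq. (6) applies. Below, $\xi_Z$ is extended by zero when used as a vector in $\mathbb R^N$.

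## B THE ℓ₁ BARRIER

*Proof of Theorem 3.* Let $S=\operatorname{supp}\sigma$. If $\sigma$ is not a minimizer, there is $h\in\ker W$ with

$$
\gamma:=\langle h,\sigma\rangle-\|h_{S^c}\|_1>0.
$$

Choose a recovered signal with sign $\sigma$. Along its trajectory,

$$
\|r_k\|\le\|x_{k+1}-x_k\|+G\max_{j<J}\|r_{k-j}\|.
$$

Since $G<1$, taking running maxima shows that $r_k$ is bounded. Taking upper limits then gives $r_k\to0$. Hence $v_k$ has the correct signs on $S$ for all large $k$. For those $k$, we have $(g_k)_S=\theta_k\sigma_S$ and $\|g_k\|_\infty\le\theta_k$, so $\langle h,g_k\rangle\ge\gamma\theta_k$.

The weights in Eq. (2) are nonnegative and bounded, and its left side is bounded. Therefore

$$
\Theta:=\sup_K\sum_{k<K}w_{k,K}\theta_k<\infty.
$$

This number depends only on the schedule. By Eq. (2), every recovered signal satisfies $|\langle h,x^\star\rangle|\le\|h\|_1\Theta$. For large $t$, this fails on a neighborhood of $t\sigma$ in $\mathbb R^S$, a contradiction.

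For the converse, let $A$ be generic. Now $\ker W=\mathcal N$, and $\ell_1$ optimality depends only on signs, so every $x^\star$ with sign $\sigma$ is a minimizer for its own measurements. It is the unique one. Otherwise the minimizers, which form a bounded face of the intersection of the feasible set with an orthant, would contain an edge violating (G2).

With zero taps, $z_{k+1}=z_k-\Pi g_k$. Since $\langle g_k,z_k\rangle\ge\theta_k(\|z_k\|_1-N\theta_k)$,

$$
\|z_{k+1}-x^\star\|^2\le\|z_k-x^\star\|^2-2\theta_k\bigl(\|z_k\|_1-\|x^\star\|_1\bigr)+3N\theta_k^2.
$$

The distances converge because $\sum\theta_k^2<\infty$. A subsequence of $\|z_k\|_1$ tends to the minimum because $\sum\theta_k=\infty$. Uniqueness gives $z_k\to x^\star$, and hence $x_k\to x^\star$. □

## C THE UNIVERSAL SCHEDULE

We construct a random schedule and then fix one realization.

### C.1 Definition of a round

Enumerate the programs at scale 2 with rational knots, values and durations as $\mathcal K_1,\mathcal K_2,\ldots$. Fix any $m_0\ge5$. For $m\ge m_0$, put

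$$
\eta=m^{-4},\qquad \omega=m^{-5}.
$$

Round $m$ has five steps. Forces $\phi$ are extended oddly and interpolated linearly between the stated intervals. All random choices are independent.

1. **Snap.** For time $m$, use $\phi(t)=t$ on $[0,1/m]$ and $\phi=0$ on $[2/m,\infty)$.
2. **Kick.** Draw $i\ge1$ with probability $2^{-i}$. If $\mathcal K_i$ has size at most $m$, run it with each force replaced by $\eta\phi(\cdot/\eta)$. Otherwise do nothing.
3. **Pin.** For time $m^2$, use $\phi(t)=t$ on $[0,\eta/4]$, $\phi(t)=t-\eta$ on $[3\eta/4,5\eta/4]$, and $\phi=0$ on $[2\eta,\infty)$.
4. **Filter.** For time $m$, use $\phi(t)=\min\{t,|t-\eta|\}$ on $[0,1/m]$ and $\phi=0$ on $[2/m,\infty)$.
5. **Slide.** Draw a uniform sign $\kappa$ and a duration uniform in $[T_m,2T_m]$. Use $\phi=\kappa\ell'+mb'$.

In the last step, $\ell$ and $b$ are even, $C^1$ and piecewise quadratic. The function $\ell$ vanishes on $[0,3\omega]$, and $\ell'$ rises linearly to the constant value 1 on $[4\omega,\infty)$. The barrier $b$ takes values in $[0,1]$, vanishes outside $\omega\le|t|\le3\omega$, and has $b(2\omega)=1$. The slide dissipates the energy

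$$
\Phi(z)=\sum_j\bigl(\kappa\ell(z_j)+mb(z_j)\bigr),\qquad \dot\Phi=-\|\Pi\phi(z)\|^2.\tag{8}
$$

Begin with a zero-threshold, zero-tap layer, which gives $x_1=A^+y$. Emulate each round by Proposition 2, with scale $2/m$ and $\varepsilon=m^{-2}$.

Let $B_m$ be a deterministic bound on the total size of all flows preceding slide $m$, plus all earlier emulation tolerances. Set $T_m=m(B_m+m)$. This recursive definition involves no problem data.

### C.2 Vertices and edges

Fix a generic $A$. Call $x^\star$ *regular* if it is the only feasible point with fewer than $M$ nonzeros.

Almost every signal on a support $S$ with $|S|<M$ is regular. Indeed, a different solution on a support $T$ with $|T|<M$ requires $S\not\subseteq T$. By (G1), $\operatorname{span}A_S\cap\operatorname{span}A_T$ is then a proper subspace of $\operatorname{span}A_S$.

The zero signal is always recovered, so fix a regular $x^\star\ne0$. A *vertex* is a feasible point with at least $n$ zeros. There are finitely many vertices, all nonzero. The vertex $x^\star$ has more than $n$ zeros, and every other vertex has exactly $n$.

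Let $v\ne x^\star$ be a vertex with zero set $Z$. Its *edge directions* are the vectors $h\in\mathcal N$ with $h_Z=\pm e_i$, $i\in Z$. If a nonzero coordinate of $v$ first vanishes along $v+\tau h$ at $\bar\tau>0$, call the vertex $v+\bar\tau h$ a *neighbor* of $v$.

**Lemma 7 (Paths to the signal).** *From each vertex, a sequence of neighbors leads to $x^\star$.*

*Proof.* Let $S=\operatorname{supp}x^\star$ and $f(z)=\|z_{S^c}\|_1$. By (G1), $x^\star$ is the only feasible zero of $f$. At $v\ne x^\star$, convexity gives $f'(v;x^\star-v)<0$.

Expand $x^\star-v$ as a nonnegative combination of edge directions, one for each $i\in Z$. The directional derivative is additive over this expansion, since each zero coordinate is moved by only one term. Some edge direction therefore decreases $f$. Along it, $f$ is affine until a nonzero coordinate vanishes. This must happen because $f\ge0$. Thus $v$ has a neighbor with smaller $f$, and finiteness completes the proof. □

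**Lemma 8 (A suitable kick exists).** *Let $v\ne x^\star$ be a vertex with sign $\sigma$ and zero set $Z$, and let $h$ be an edge direction. For the system*

$$
\dot\xi=-\Pi\bigl(\phi(2)\sigma+\phi(\xi)_Z\bigr),\qquad \xi\in\mathcal N,\ \phi\in\mathcal F_2,\tag{9}
$$

*some $\mathcal K_i$ maps a neighborhood of $0$ into the ball of radius $1/4$ about $h$.*

*Proof.* Reachability is an equivalence relation, because $-\phi$ reverses the flow of $\phi$. Divide the convex open set $\Omega=\{\xi\in\mathcal N:\|\xi_Z\|_\infty<2\}$ into chambers by the hyperplanes $\xi_j=0$ and $\xi_j=\pm\xi_l$, for distinct $j,l\in Z$.

At a point of a chamber, the magnitudes $|\xi_j|$, $j\in Z$, are distinct and lie in $(0,2)$. We may take $\phi(2)=0$ and prescribe arbitrary constant values of $\phi$ near these magnitudes. The vectors $\Pi e_j$, $j\in Z$, span $\mathcal N$, so every constant velocity is locally available. Each chamber therefore lies in one reachability class.

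Near any point of $\Omega$, the velocity $\Pi\sigma$ is also available. Take $\phi(2)=-1$ and let $\phi$ vanish up to a level between $\|\xi_Z\|_\infty$ and 2. By (G4), this velocity is transverse to every dividing hyperplane. It joins adjacent chambers, and it moves every point on a hyperplane into a chamber. Hence all points of $\Omega$ are equivalent, including $0$ and $h$. Continuous dependence on the forces, durations and initial point gives a rational program and a neighborhood. □

### C.3 The effect of one round

Say that round $m$ *starts at* a vertex if the network state is within $1/m$ of it. Constants below may depend on $A$ and $x^\star$, but not on $m$ or the random choices.

**Lemma 9 (Retention, pivoting and landing).** *There is $p>0$ such that, for all large $m$ and conditionally on all earlier rounds:*

*(a) If round $m$ starts at $x^\star$, so does round $m+1$, and all intervening iterates are within $O(1/m)$ of $x^\star$.*

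*(b) If round $m$ starts at $v\ne x^\star$ and $v'$ is a neighbor of $v$, then round $m+1$ starts at $v'$ with probability at least $p$.*

*(c) In every case, round $m+1$ starts at some vertex with probability at least $1/4$.*

*Proof.* It suffices to show that the exact program ends within $O(\omega)$ of the required vertex, since emulation adds only $O(m^{-2})$.

Suppose the round starts at a vertex $v$ with zero set $Z$, and put $e=z-v$. For large $m$, the nonzero entries of $v$ have magnitude above $3/m$. The snap then obeys $\dot e=-\Pi e_Z$. By Eq. (6), $\|e\|$ decreases and ends below $\exp(-cm)$.

*(a) Retention.* Let $v=x^\star$. The kick and pin move the state by $O(m^2\eta)=O(m^{-2})$, so the filter begins with $\|e\|<1/m$. In this range,

$$
\frac{d}{dt}\frac{\|e\|^2}{2}
=-\sum_{j\in Z}|e_j|\,\phi(|e_j|)
\le-\operatorname{dist}\bigl(e_Z,\{0,\pm\eta\}^Z\bigr)^2
\le-c\|e\|^2,
$$

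by Eq. (7). The slide therefore begins with $\|e\|=o(\omega)$. No coordinate is in the barrier, so initially $\Phi=O(1)$.

Up to the first time that a coordinate has magnitude $2\omega$, Eq. (6) gives $\|e\|=O(\omega)$. At that time we would have $\Phi\ge m-O(1)$, contradicting Eq. (8). Hence $\|e\|=O(\omega)$ throughout the slide, for either sign and any duration. The entire program stays within $1/m$ of $x^\star$, and Proposition 2 bounds the intervening iterates.

*(b) Pivoting.* Write $v'=v+\bar\tau h$, where $h_Z=\pm e_i$. During the kick, the support coordinates of $v$ keep their signs and have magnitude above $2\eta$. Thus $\xi=(z-v)/\eta$ obeys Eq. (9), with an initial value tending to zero. For large $m$, the program from Lemma 8 passes the size test, and it is drawn with a fixed positive probability. On that event, $\zeta=z-v-\eta h$ has norm below $\eta/4$ after the kick.

During the pin, $\dot\zeta=-\Pi\zeta_Z$, so $\|\zeta\|$ falls below $\exp(-cm^2)$. The point $v+\eta h$ is an equilibrium of the filter, whose field is 1-Lipschitz. The slide consequently begins within $\exp(m-cm^2)=o(\omega)$ of $v+\eta h$. Since $\eta=m\omega$, no coordinate is in the barrier, and again $\Phi=O(1)$.

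Let $Y=Z\setminus\{i\}$ and write $z=v+\tau h+u$, with $u\in\mathcal N\cap h^\perp$. Restriction to $Y$ is injective on this subspace, and $u_Y=z_Y$. Up to the first time that a coordinate has magnitude $2\omega$, we therefore have $\|u\|=O(\omega)$. The coordinates outside $Y$ also keep their signs, which forces

$$
-O(\omega)\le\tau\le\bar\tau+O(\omega).
$$

So $z$ is bounded, and the energy argument from (a) excludes that first time. These bounds hold throughout the slide.

For $j\notin Y$, (G1) gives $h_j\ne0$, and $v_j+\tau h_j$ has no root in $(0,\bar\tau)$. Hence there is a constant $C$ such that $|z_j|\ge4\omega$ for all $j\notin Y$ whenever $\tau\in I=[C\omega,\bar\tau-C\omega]$. On $I$,

$$
\dot\tau=-\kappa\,\frac{\langle h,\tilde\sigma\rangle}{\|h\|^2},
$$

where $\tilde\sigma$ is the sign vector of the open edge. By (G2), one choice of $\kappa$ makes this a positive constant.

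Initially $\tau=m\omega+o(\omega)\in I$. For that choice of $\kappa$, the state reaches the right end of $I$ in bounded time and cannot return below it. Since $T_m\to\infty$, the slide ends within $O(\omega)$ of $v'$. There are finitely many edges, so one $p>0$ serves for all.

*(c) Landing.* With probability $1/2$, we draw $\kappa=1$, and then $\Phi\ge0$. The slide begins at a point of norm at most $\|A^+y\|+\sqrt N B_m$. Its initial energy is therefore $O(B_m+m)$.

Suppose fewer than $n$ coordinates have magnitude below $4\omega$. Choose a unit vector $h\in\mathcal N$ vanishing on a set of $n-1$ coordinates that contains them. Then

$$
\|\Pi\phi(z)\|\ge|\langle h,\phi(z)\rangle|=|\langle h,\operatorname{sign}z\rangle|.
$$

By (G2) and finiteness, the right side has a positive lower bound. Equation (8) limits the total time in such states to $O(B_m+m)=O(T_m/m)$.

At every other time, $n$ coordinates are $O(\omega)$. Subtracting the kernel vector that agrees with $z$ on them gives a vertex at distance $O(\omega)$. The random duration ends at such a time with probability $1-O(1/m)$. □

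### C.4 Proof of Theorem 4

Let $V$ be the number of vertices. By Lemmas 7 and 9, each sufficiently late block of $V+1$ rounds ends at $x^\star$ with conditional probability at least $p^V/4$. Almost surely, some such block does. Lemma 9(a) then gives convergence of the whole sequence.

Thus the random schedule almost surely recovers any fixed regular signal for any fixed generic matrix. Convergence is a measurable event in the random choices, the matrix and the signal. For each $(M,N,S)$ with $|S|<M<N$, Fubini's theorem shows that almost every realization works for almost every matrix and almost every signal on $S$. There are countably many such triples, so one realization works for all of them. Its thresholds in round $m$ are at most $2/m$, and $m_0$ can be arbitrarily large. □

## D FINITE-DEPTH BOUNDS

### D.1 Proof of Proposition 5

Let the unit vector $h$ span $\mathcal N$. Put $a=A^+y$, $z_k=a+q_kh$, $\psi_k=\langle h,g_k\rangle$ and $R=N\|a\|$. Then $q_0=0$ and

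$$
|q_{k+1}|\le|q_k-\psi_k|+G\max_{j<J}|\psi_{k-j}|.\tag{10}
$$

Both $|\psi_k|$ and $|q_k-\psi_k|=|\langle h,v_k\rangle|$ are at most $\|z_k\|\le|q_k|+R$.

Each $u\in\{g_k,v_k\}$ agrees weakly in sign with $z_k$ and has its largest magnitude where $z_k$ does. Therefore

$$
q_k\langle h,u\rangle=\langle z_k-a,u\rangle\ge\|u\|_\infty\bigl(\|z_k\|_\infty-\|a\|_1\bigr).
$$

If $|q_k|>R$, then $\|z_k\|_\infty\ge|q_k|/\sqrt N\ge\|a\|_1$. Both $\psi_k$ and $q_k-\psi_k$ then agree weakly in sign with $q_k$, so $|q_k-\psi_k|=|q_k|-|\psi_k|$.

Suppose $Q=|q_K|=\max_{k\le K}|q_k|>R$. Let $l<K$ be the last index with $|q_l|\le R$, and sum Eq. (10) from $l$ to $K-1$. At most $J-1$ windows contain an index below $l$, and each other index lies in at most $J$ windows. Hence

$$
Q\le2R+2JGR+(JG-1)\sum_{l<k<K}|\psi_k|+(J-1)G(Q+R)\le5R+(1-1/J)Q.
$$

So $Q\le5JR$, and $\|v_k\|\le6JR$ for all $k$. Finally, $\|x_{k+1}\|\le12JR+G\max_{j\le k}\|x_j\|$, which proves the bound by induction. □

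### D.2 Proof of Theorem 6

Use $\phi=2\operatorname{clip}_\theta-\operatorname{clip}_{2\theta}$ in Eq. (3). This function is 1-Lipschitz, equals $t$ for $|t|\le\theta$, and vanishes for $|t|\ge2\theta$. It satisfies $t\phi(t)\ge0$ and $|\phi|\le\theta$. Choose a power of two $Q\ge2+2/\lambda$, and then $\beta>0$, such that

$$
a:=Q^{-1}+\sqrt{2\beta\log_2Q}\le\lambda\sqrt\nu/16.
$$

Let $S=\operatorname{supp}x^\star$, $e=z-x^\star\in\mathcal N$ and $u=\|e\|/(\theta\sqrt{\nu N})$. Suppose $u\le1$. Then $T=S\cup\{j:|e_j|>\theta\}$ has at most $s+\nu N$ elements. The contributions to $\langle\phi(z),e\rangle$ are bounded as follows.

- Coordinates outside $T$ contribute at least $\lambda\|e\|^2$, by Eq. (5). Those in $T\setminus S$ contribute nonnegatively.
- If $0<|x_j^\star|\le\theta/Q$, Lipschitz continuity gives $\phi(z_j)e_j\ge-\theta|e_j|/Q$.
- At most $2\beta N\log_2Q$ coordinates have $\theta/Q<|x_j^\star|\le Q\theta$. Each contributes at least $-\theta|e_j|$.
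- If $|x_j^\star|>Q\theta$, then either $\phi(z_j)=0$ or $|e_j|>(Q-2)\theta$. The contribution is at least $-\lambda e_j^2/2$.

Cauchy–Schwarz gives

$$
\langle\phi(z),e\rangle\ge\tfrac\lambda2\|e\|^2-a\theta\sqrt N\|e\|.
$$

Hence $\dot u\le-\frac\lambda2(u-\frac18)$ whenever $0<u\le1$. The bound $u\le1$ persists, and $u\le1/4$ after time $(2/\lambda)\ln8$.

Emulate this flow with $\varepsilon=\theta\sqrt\nu/4$. The resulting error is at most $\theta\sqrt{\nu N}/2$, so the argument repeats with $\theta/2$. By homogeneity, each repetition uses the same number $K$ of layers. Start with $x_1=A^+y$ and $\theta=B/\sqrt\nu$, which is admissible because $\|x_1-x^\star\|\le\|x^\star\|\le B\sqrt N$.

For the Gaussian assertion, take standard normal entries. It suffices to consider $|T|=\lfloor(\rho+\nu)N\rfloor$. Put $d=M-|T|$, which is of order $N$. For $d\ge4$ and $t\ge1$,

$$
\Pr\Bigl(\|A_T^+\|\ge\frac{\mathrm e\sqrt M}{d+1}\,t\Bigr)\le t^{-(d+1)}
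$$

(Halko et al., 2011, Proposition 10.4). A sufficiently large constant $t$ permits a union bound over the at most $2^N$ sets. Also $\|A\|\le3\sqrt N$ with probability tending to one. On these events, every $h\in\mathcal N$ satisfies

$$
\|h_T\|\le\|A_T^+\|\,\|A\|\,\|h_{T^c}\|\le C\|h_{T^c}\|,
$$

where $C$ depends only on $\delta,\rho,\nu$. This gives Eq. (5) with $\lambda=(1+C^2)^{-1}$. □
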